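\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}

\title{A short convergence proof for the randomized\\
block proximal gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized block proximal gradient methods minimize the sum of a smooth function
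and a separable lower semicontinuous function by updating one block of variables
at a time. P\'erez-Aros and Torregrosa-Bel\'en proved that, with backtracking and
locally Lipschitz partial gradients, such a method almost surely accumulates only
at stationary points, even if neither function is convex. We give a short and
elementary proof of their theorem. Each nonstationary point has a neighborhood in
which every update of one particular block is a long step. Only a bounded number
of long steps can be taken, so the expected number of visits to the neighborhood
is finite. The proof introduces no auxiliary random sequences and takes no limits
of proximal subproblems. It does not use the Lipschitz hypothesis either, which
serves only to make every backtracking loop finite.

\medskip\noindent
\textbf{Keywords} randomized block-coordinate descent $\cdot$ proximal gradient
method $\cdot$ nonconvex optimization $\cdot$ regular subdifferential
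\end{abstract}

\section{Introduction}

Block-coordinate methods make iterations cheap by changing only a few variables
in each of them. Their randomized versions have been studied intensively since
the work of Nesterov~\cite{Nesterov}. This note concerns their use for the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \varphi(x):=f(x)+g(x), \tag{$\mathcal P$}
\end{equation}
in which $f$ is smooth, $g$ is block-separable and lower semicontinuous, and no
convexity is assumed. Patrascu and Necoara~\cite{PN} treated nonconvex $f$ with
convex $g$, and Lu and Xiao~\cite{LX} allowed nonconvex $g$ and adaptive
stepsizes. Both works require globally Lipschitz partial gradients.

P\'erez-Aros and Torregrosa-Bel\'en~\cite{PT} weakened this requirement to a local
one. Their main theorem~\cite[Theorem~4.6]{PT} has two parts. Almost surely, all
accumulation points of their method are stationary in the sense of the regular
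subdifferential, and the whole sequence converges if one of these points is
isolated. Their proof follows, as in~\cite{LX}, the steps that the method
\emph{would have taken} in all the blocks. It bounds the stepsizes of these
hypothetical steps away from zero along bounded subsequences, with the help of
the descent lemma and of stability properties of the proximal mapping. It then
shows that the hypothetical steps vanish almost surely, and passes to the limit
in the graph of the proximal mapping.

We instead fix a nonstationary point and show that the iterates cannot keep
returning to it. One inequality, \eqref{eq:key} below, shows both that the
backtracking stops early near such a point and that the resulting step is long.
The probabilistic part then reduces to counting visits to a fixed ball.

\subsection{Related works in nonconvex proximal methods}

For a single block and without global Lipschitz continuity, Kanzow and
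Mehlitz~\cite{KM} proved that accumulation points are stationary for the limiting
subdifferential. Under local Lipschitz continuity of $\nabla f$, this was
sharpened to regular stationarity by Yagishita and Ito~\cite{YI} and to proximal
stationarity by Kume and Yamada~\cite{KY}. For random blocks, Yang~\cite{Yang}
recently obtained convergence of the whole sequence under additional compactness,
continuity and Kurdyka--{\L}ojasiewicz assumptions. That analysis also follows
hypothetical steps, and it uses a conditional Borel--Cantelli lemma. We know of no
proof of \cite[Theorem~4.6]{PT} in its full generality other than the original one.

Our argument builds on three earlier ideas. Excluding a point through progress
that is uniform around it is a classical principle; see Polak~\cite{Polak}. Chen,
Li and Lu~\cite[Section~4]{CLL} studied randomized coordinate descent for a smooth
objective by covering nonstationary points with neighborhoods, each having its own
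good coordinate. The closest deterministic work is by Olikier and
Waldspurger~\cite[Section~5]{OW}, on projected gradient descent with a merely
continuous gradient. Near a nonstationary point they find a window
$[\theta,\theta/\beta]$ of acceptable stepsizes, which backtracking cannot skip,
and they deduce that the steps are long. Proposition~\ref{prop:long} carries their
idea from indicator functions to arbitrary prox-bounded functions and to blocks. It
replaces their geometric estimates by a comparison of model values.

\subsection{Main contributions}

\begin{itemize}
\item We prove both parts of \cite[Theorem~4.6]{PT} from the definitions; see
Proposition~\ref{prop:long} and Theorem~\ref{t:main}. No result of~\cite{PT} and no
stability theorem for proximal mappings is used.
\item The stepsize bound along bounded subsequences \cite[Proposition~4.2]{PT},
identified there as the main difficulty, turns out to be unnecessary. So does the
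Lipschitz hypothesis behind it, once the sequence of iterates exists; see
Remark~\ref{r:C1}.
\end{itemize}

\subsection{Outline of the paper}

Section~\ref{s:notation} fixes the notation, and Section~\ref{s:alg} recalls the
method and checks that it is well defined. The proof of the theorem is given in
Section~\ref{s:conv}. Section~\ref{s:concl} contains closing comments.

\section{Notation and preliminaries}\label{s:notation}

We write $\B_r(\bar x)$ for the open Euclidean ball with center $\bar x$ and
radius $r$. The space $\R^n$ is the product $\R^{n_1}\times\dots\times\R^{n_N}$,
and $U_i\colon\R^{n_i}\to\R^n$ is the canonical embedding of the $i$-th factor. The
$i$-th blocks of $x$ and of $\nabla f(x)$ are $x_i$ and $\nabla_i f(x)$.

\subsection{Notions from variational analysis}

Let $h\colon\R^m\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc). A
vector $v$ belongs to the \emph{regular subdifferential} $\partial h(\bar x)$ at
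$\bar x\in\dom h$ if
\[
h(\bar x+d)\ge h(\bar x)+\langle v,d\rangle+o(\|d\|)\qquad\text{as }d\to0.
\]
As in~\cite{PT}, a point $\bar x\in\dom\varphi$ is \emph{stationary}
for~\eqref{eq:P} if $0\in\partial\varphi(\bar x)$.

The function $h$ is \emph{prox-bounded} if $h+\frac1{2\tau}\|\cdot\|^2$ is bounded
below for some $\tau>0$, and $\tau^h$ denotes the supremum of such $\tau$. For
$0<\tau<\tau^h$, the set
\[
\prox_{\tau h}(y):=\argmin_u\Bigl\{h(u)+\frac1{2\tau}\|u-y\|^2\Bigr\}
\]
is nonempty, because the function being minimized is proper, lsc and coercive.

\section{The randomized block proximal gradient algorithm}\label{s:alg}

\begin{assumption}\label{as}
The data of~\eqref{eq:P} satisfy the following conditions:
\begin{enumerate}[label=(\roman*),nosep]
\item $f\colon\R^n\to\R$ is continuously differentiable;
\item $g(x)=\sum_{i=1}^N g_i(x_i)$, where each
$g_i\colon\R^{n_i}\to\R\cup\{+\infty\}$ is proper, lsc and prox-bounded;
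\item $\inf\varphi>-\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}
The hypotheses of~\cite{PT} are Assumption~\ref{as} and the following one. For
every $\bar x\in\dom g$ and every block $i$, there are a convex neighborhood $V$ of
$\bar x$ and $L>0$ with
\begin{equation}\label{eq:L}
\|\nabla_i f(x+U_is)-\nabla_i f(x)\|\le L\|s\|
\qquad\text{whenever }x,\ x+U_is\in V. \tag{L}
\end{equation}
We do not assume~\eqref{eq:L} unless we say so.
\end{remark}

For $x\in\R^n$ and $s\in\R^{n_i}$, define the block model and the linearization
error by
\[
\ell_i(x,s):=g_i(x_i+s)+\langle\nabla_i f(x),s\rangle,\qquad
e_i(x,s):=f(x+U_is)-f(x)-\langle\nabla_i f(x),s\rangle.
\]
Since $g$ is separable,
\begin{equation}\label{eq:id}
\varphi(x+U_is)-\varphi(x)=\ell_i(x,s)-\ell_i(x,0)+e_i(x,s)
\qquad\text{for }x\in\dom g.
\end{equation}
Moreover, $g_i$ has a quadratic minorant and $\nabla f$ is bounded on bounded sets.
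Hence, for every bounded set $X\subset\R^n$ there is $C>0$ such that
\begin{equation}\label{eq:minorant}
\ell_i(x,s)\ge-C(1+\|s\|^2)\qquad\text{for all }x\in X,\ s\in\R^{n_i}.
\end{equation}
A \emph{trial step} at $x$, in block $i$ and with stepsize $\tau$, is any element of
\[
\prox_{\tau g_i}\bigl(x_i-\tau\nabla_i f(x)\bigr)-x_i
=\argmin_s\Bigl\{\ell_i(x,s)+\frac{\|s\|^2}{2\tau}\Bigr\}.
\]

Algorithm~\ref{alg} is the method of~\cite{PT}. There a zero trial step is handled
in a separate line. Such a step passes the test~\eqref{eq:test} and gives
$x^{k+1}=x^k$, so the two descriptions agree.

\begin{algorithm}[ht]
\caption{Adaptive randomized block proximal gradient method~\cite{PT}}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in\dom\varphi$; $0<\underline\tau\le\bar\tau$; $a,\alpha>0$;
$\beta\in{]0,1[}$; probabilities $p_1,\dots,p_N>0$. Start with $k=0$.
\State Draw $i_k$, independently of $i_0,\dots,i_{k-1}$, with $\Pb(i_k=i)=p_i$.
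\State Choose $\tau\in[\underline\tau,\min\{\bar\tau,\tau^{g_{i_k}}\}[$.
\State Compute a trial step $s$ at $x^k$, in block $i_k$ and with stepsize $\tau$.
\State Accept $s$ and set $d^k:=U_{i_k}s$ if
\begin{equation}\label{eq:test}
\varphi(x^k+U_{i_k}s)\le\varphi(x^k)-a\|s\|^2.
\end{equation}
Otherwise, replace $\tau$ by $\beta\tau$ and return to line~3.
\State Choose $\lambda_k\ge0$, possibly zero, such that
$x^{k+1}:=x^k+(1+\lambda_k)d^k$ satisfies
\begin{equation}\label{eq:boost}
\varphi(x^{k+1})\le\varphi(x^k+d^k)-\alpha\lambda_k^2\|d^k\|^2.
\end{equation}
\State Increase $k$ by one and return to line~1.
\end{algorithmic}
\end{algorithm}

The following standard fact (cf.\ \cite[Proposition~3.2]{PT}) says that the method
produces an infinite sequence. It is included for completeness and plays no part
in the convergence proof.

\begin{proposition}\label{prop:finite}
Under Assumption~\ref{as} and~\eqref{eq:L}, the loop in lines 3--4 of
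Algorithm~\ref{alg} is always finite.
\end{proposition}

\begin{proof}
Let $x=x^k\in\dom g$ and $i=i_k$. A trial step satisfies
$\ell_i(x,s)+\|s\|^2/(2\tau)\le\ell_i(x,0)$, so $s\to0$ as $\tau\to0$
by~\eqref{eq:minorant}. For small $s$, integrating~\eqref{eq:L} gives
$e_i(x,s)\le\frac L2\|s\|^2$. Then~\eqref{eq:id} is at most
$(\frac L2-\frac1{2\tau})\|s\|^2$, and~\eqref{eq:test} holds once $\tau$ is small
enough.
\end{proof}

\section{Convergence analysis}\label{s:conv}

Adding~\eqref{eq:test} and~\eqref{eq:boost} and summing over $k$ shows that, on
every run of the algorithm, $\varphi(x^k)$ is nonincreasing and
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty(a+\alpha\lambda_k^2)\|d^k\|^2\le\Delta:=\varphi(x^0)-\inf\varphi<\infty.
\end{equation}
In particular, only a bounded number of steps can exceed a given length. The next
proposition, which is deterministic, shows that a nonstationary point forces long
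steps.

\begin{proposition}\label{prop:long}
Let Assumption~\ref{as} hold, and let $\bar x\in\dom g$ be nonstationary. There are
a block $i$ and a number $r>0$, depending only on $\bar x$, $f$, $g$, $a$, $\beta$
and $\underline\tau$, such that in Algorithm~\ref{alg}
\[
x^k\in\B_r(\bar x)\ \text{ and }\ i_k=i\qquad\Longrightarrow\qquad\|d^k\|\ge r.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: choice of the block and of a stepsize $\theta$.}
For some block $i$ and some $c>0$, the inequality
\begin{equation}\label{eq:slope}
\ell_i(\bar x,\bar s)+c\|\bar s\|<g_i(\bar x_i)
\end{equation}
has solutions $\bar s$ of arbitrarily small norm. Otherwise
$\ell_i(\bar x,s)\ge g_i(\bar x_i)+o(\|s\|)$ for every $i$. Summing over the blocks
would give $g(\bar x+d)+\langle\nabla f(\bar x),d\rangle\ge g(\bar x)+o(\|d\|)$,
that is, $0\in\partial\varphi(\bar x)$. We fix $i$ and $c$, and write $\ell,e$ for
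$\ell_i,e_i$.

The mean value theorem and the continuity of $\nabla f$ provide $\rho>0$, and
then~\eqref{eq:minorant} provides $M>0$, such that for all $x\in\B_\rho(\bar x)$
\begin{align}
e(x,s)+a\|s\|^2&\le c\sqrt\beta\,\|s\| &&\text{if }\|s\|<\rho,\label{eq:near}\\
\ell(x,s)+M\|s\|^2&\ge g_i(\bar x_i) &&\text{if }\|s\|\ge\rho.\label{eq:far}
\end{align}
Fix a solution $\bar s$ of~\eqref{eq:slope}, necessarily nonzero, so short that
$\theta:=\|\bar s\|/c\le\min\{\underline\tau,\beta/(2M)\}$. Since
$c\|\bar s\|=\|\bar s\|^2/(2\theta)+c^2\theta/2$, there is $\gamma\in\R$ with
\begin{equation}\label{eq:gap}
\ell(\bar x,\bar s)+\frac{\|\bar s\|^2}{2\theta}+\frac{c^2\theta}{2}
<\gamma<g_i(\bar x_i)=\ell(\bar x,0).
\end{equation}

\emph{Step 2: trial steps with $\tau\ge\theta$ are long.}
The first inequality in~\eqref{eq:gap} survives the replacement of $(\bar x,\bar s)$
by $(x,\bar s+\bar x_i-x_i)$ for $x$ near $\bar x$. Indeed, the argument of $g_i$ does
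not change, and the other terms are continuous in $x$. The second inequality is
also stable, because $\ell$ is jointly lsc. Hence there is $r\in{]0,\rho]}$ such that,
for all $x\in\B_r(\bar x)$,
\begin{equation}\label{eq:lsc}
\inf_s\Bigl\{\ell(x,s)+\frac{\|s\|^2}{2\theta}\Bigr\}+\frac{c^2\theta}{2}<\gamma,
\qquad\text{and}\qquad \ell(x,s)>\gamma\ \text{ if }\|s\|<r.
\end{equation}
Let $x\in\B_r(\bar x)\cap\dom g$, and let $s$ be a trial step at $x$ in block $i$ with
stepsize $\tau\ge\theta$. Replacing $\theta$ by $\tau$ does not increase the infimum
in~\eqref{eq:lsc}, so
\begin{equation}\label{eq:key}
\ell(x,s)+\frac{\|s\|^2}{2\tau}+\frac{c^2\theta}{2}<\gamma.
\end{equation}
In particular $\ell(x,s)<\gamma$, and therefore $\|s\|\ge r$.

\emph{Step 3: trial steps with $\theta\le\tau\le\theta/\beta$ are accepted.}
Suppose in addition that $\tau\le\theta/\beta$. Then $1/(2\tau)\ge M$,
so~\eqref{eq:key} and~\eqref{eq:far} force $\|s\|<\rho$. By~\eqref{eq:near} and
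Young's inequality,
\begin{equation}\label{eq:young}
e(x,s)+a\|s\|^2\le\frac{\|s\|^2}{2\tau}+\frac{c^2\beta\tau}{2}
\le\frac{\|s\|^2}{2\tau}+\frac{c^2\theta}{2}.
\end{equation}
Together with~\eqref{eq:id}, \eqref{eq:key} and~\eqref{eq:lsc}, this gives
\[
\varphi(x+U_is)-\varphi(x)+a\|s\|^2<\gamma-\ell(x,0)<0,
\]
so $s$ passes the test~\eqref{eq:test}.

Now let $x^k\in\B_r(\bar x)$ and $i_k=i$. The backtracking starts from a stepsize that
is at least $\underline\tau\ge\theta$, and it cannot jump over
$[\theta,\theta/\beta]$. By Step~3 it stops at some $\tau\ge\theta$, and by Step~2 we
get $\|d^k\|\ge r$.
\end{proof}

We can now prove the main theorem. Let $\mathcal F_k:=\sigma(i_0,\dots,i_k)$. The
statement below contains \cite[Theorem~4.6]{PT}, where it is also assumed
that~\eqref{eq:L} holds and that $(d^k,\lambda_k)$ is $\mathcal F_k$-measurable.

\begin{theorem}\label{t:main}
Let Assumption~\ref{as} hold, and let $(x^k)_{k\in\N}$ be generated by
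Algorithm~\ref{alg} from $x^0\in\dom\varphi$, with $x^{k+1}$ being
$\mathcal F_k$-measurable for every $k$. Then, with probability one:
\begin{enumerate}[label=(\roman*),nosep]
\item every accumulation point of $(x^k)_{k\in\N}$ is stationary for~\eqref{eq:P};
\item if some accumulation point is isolated, then $(x^k)_{k\in\N}$ converges to a
stationary point of~\eqref{eq:P}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $S$ be the set of nonstationary points in $\dom g$. For $\bar x\in S$, take $i$
and $B:=\B_r(\bar x)$ from Proposition~\ref{prop:long}; neither is random.
By~\eqref{eq:sum}, on every run at most $\Delta/(ar^2)$ indices $k$ satisfy both
$x^k\in B$ and $i_k=i$. Since $i_k$ is independent of $x^k$,
\[
\Eb\bigl[\#\{k: x^k\in B\}\bigr]=\sum_{k=0}^\infty\Pb(x^k\in B)
=\frac1{p_i}\sum_{k=0}^\infty\Pb(x^k\in B,\ i_k=i)\le\frac{\Delta}{p_i\,a\,r^2}.
\]
Thus, almost surely, the open ball $B$ is visited finitely often and contains no
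accumulation point. As $\R^n$ has a countable base, countably many of these balls
cover $S$. Outside a single null set, therefore, no accumulation point lies in $S$.
Finally, every accumulation point $x^*$ lies in $\dom g$, because
$\varphi(x^*)\le\varphi(x^0)$ by lower semicontinuity.

(ii) We recall Ostrowski's classical argument (cf.\ \cite[Proposition~8.3.10]{FP}).
By~\eqref{eq:sum}, $\|x^{k+1}-x^k\|=\|d^k\|+\lambda_k\|d^k\|\to0$. Suppose that $x^*$
is the only accumulation point in the closed ball of radius $2\varepsilon$ around it.
For all large $k$ we have $\|x^{k+1}-x^k\|<\varepsilon$, and $x^k$ avoids the compact
shell $\{x:\varepsilon\le\|x-x^*\|\le2\varepsilon\}$. Hence the sequence eventually
enters $\B_\varepsilon(x^*)$ and never leaves it. It is then bounded with the single
accumulation point $x^*$, so $x^k\to x^*$. By~(i), $x^*$ is stationary.
\end{proof}

The two remarks below describe what~\eqref{eq:L} does contribute. Neither is needed
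for the theorem.

\begin{remark}[Termination of the backtracking]\label{r:C1}
Without~\eqref{eq:L}, the loop in lines 3--4 may be infinite. For
$f(x)=|x|^{3/2}=-g(x)$ on $\R$, all trial steps at $0$ are nonzero and all are
rejected, since $\varphi\equiv0$. A remedy is to abandon the loop and set $d^k=0$
after $k+1$ rejections. Inequality~\eqref{eq:sum} still holds. In the situation of
Proposition~\ref{prop:long} there are at most
$m:=\log(\bar\tau/\theta)/\log(1/\beta)$ rejections, so its conclusion persists for
$k\ge m$. Counting only these indices in the proof above, we obtain
Theorem~\ref{t:main} for the modified method, which is well defined under
Assumption~\ref{as} alone.
\end{remark}

\begin{remark}[Fixed points]
The proof in~\cite{PT} shows in passing that, almost surely, at each accumulation
point and in each block, $s=0$ is a trial step for some stepsize.
Under~\eqref{eq:L} our argument gives this as well. Suppose that the property fails
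at $\bar x\in\dom g$ in block $i$. In Step~1, choose $\rho$ so that
$e(x,s)\le\frac L2\|s\|^2$ holds in place of~\eqref{eq:near}, take $M\ge a+L/2$
in~\eqref{eq:far}, and set $\theta:=\min\{\underline\tau,\beta/(2M)\}$. As $0$ is not a
trial step for $\theta$, some $\bar s$ and $\gamma$ satisfy~\eqref{eq:gap} with $c=0$.
In Step~3, \eqref{eq:young} holds with $c=0$ because $a+L/2\le1/(2\tau)$. The rest of
both proofs is unchanged.
\end{remark}

\section{Conclusions and future work}\label{s:concl}

The convergence theorem of~\cite{PT} follows from two facts: the squared step lengths
have a bounded sum, and near a nonstationary point one block always produces a long
step. The second fact requires only a continuous gradient. It would be interesting to
know whether the same count of visits can handle the nonmonotone linesearch
of~\cite{LX}, for which~\eqref{eq:sum} is not directly available.

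\end{document}
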